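# On the Algebraic Rules of Interval Matrix Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the identities that hold for square directed (Kaucher) interval matrices of every order. For expressions built from variables by sums, products, real multiples and dualization, we give five groups of rules and prove that every valid identity follows from them. For rational coefficients, validity is decided in deterministic polynomial time, and the same holds, without dualization, for ordinary interval matrices. In contrast, inclusion between ordinary interval matrix expressions, required for every order, is undecidable. So is identity of directed expressions once the unit matrix or the diagonal part is admitted. No effective system of rules is complete for these laws. For single intervals, the identities have no basis in a bounded number of variables, and their recognition is $\forall\mathbb R$-complete.

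## 1 Introduction

The algebraic treatment of an interval system $A\times x=b$ rests on transformations of interval matrix expressions, whose product is neither associative nor distributive. Three kinds of laws are used:

i) *identities*, which replace an expression by an equal one;

ii) *inclusions*, which show that one expression always gives an enclosure at least as tight as another;

iii) *identities involving the unit matrix $I$ or the diagonal part $\mathbf D(A)$*, which arise when a system is brought to fixed-point form.

Markov, Popova and Ullrich [4] gave conditionally distributive relations as a foundation for a matrix algebra of directed intervals, and applied them to $A\times x=b$. Distributivity had been studied for ordinary intervals in [12], [14]. For directed intervals it was developed further in [8] and used for symbolic simplification in [9]. Addition and real multiples are treated axiomatically in [3], and many matrix identities and inclusions are collected in [7]. These works supply valid rules. They do not decide whether a list of rules for sums and products can be complete, and we know of no earlier answer to this question.

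In this work we prove that:

i) five groups of rules generate all identities in sums, products, real multiples and duals that hold for directed interval matrices of every order (Proposition 4.1);

ii) no effective calculus generates all inclusions valid for ordinary interval matrices of every order, or all directed identities involving $I$ or $\mathbf D$ (Proposition 5.3);

iii) for single intervals, ordinary or directed, no set of identities in a bounded number of variables is complete, and deciding identities is $\forall\mathbb R$-complete (Propositions 6.1 and 6.2);

iv) the identities in i), and those of ordinary interval matrices of every order, are decidable in polynomial time when the coefficients are rational (Proposition 7.1).

Division and matrix inversion are not considered. The expressions in i) and iv) contain no constant matrices.

## 2 Directed interval arithmetic

We write a directed interval [2] as $a=\langle m,r\rangle=[m-r,m+r]$ with $m,r\in\mathbb R$. It is *proper* (ordinary) if $r\ge0$, *real* if $r=0$, and *symmetric* if $m=0$. Addition is componentwise, and
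$$\overline a=\langle m,-r\rangle,\qquad \lambda a=\langle\lambda m,|\lambda|r\rangle,\qquad a-b=a+(-1)b,\qquad a-_hb=a-\overline b .$$
With $t_\pm=\max(\pm t,0)$, the product is given by Lakeyev's formula [13, Proposition 1]:
$$[s,t]\times[u,v]=\big[\max(s_+u_+,t_-v_-)-\max(t_+u_-,s_-v_+),\ \max(t_+v_+,s_-u_-)-\max(s_+v_-,t_-u_+)\big].\tag{1}$$
It is commutative and satisfies
$$\langle\lambda,0\rangle\times b=\lambda b,\qquad(\lambda a)\times b=\lambda(a\times b),\qquad\overline{a\times b}=\overline a\times\overline b.\tag{2}$$

We need two special cases of (1). Put
$$e(a)=\tfrac12\big(|m|+\max(|m|,|r|)\big),\qquad o(a)=r+\operatorname{sgn}(r)\min(|m|,|r|).$$
If $a$ or $b$ is symmetric, then
$$a\times b=\langle0,\ e(a)o(b)+o(a)e(b)\rangle.\tag{3}$$
If $a=\langle m,r\rangle$ and $b=\langle m',r'\rangle$ are proper, then (cf. [7])
$$a\times b=\langle mm'+\operatorname{sgn}(mm')\mu,\ |m|r'+r|m'|+rr'-\mu\rangle,\qquad\mu=\min(rr',|m|r',r|m'|).\tag{4}$$

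A piecewise linear function *breaks* at a point if it is affine in no neighbourhood of that point.

**Proposition 2.1** *Fix $b=\langle m',r'\rangle$. Off the lines $m=\pm r$, the midpoint and the radius of $\langle m,r\rangle\times b$ can break only where*
$$|mr'|=|rm'|,\qquad rr'>0,\qquad|m|<|r|.\tag{5}$$
*Both do break at every such point with $m\neq0$.*

**Proof.** For $|m|>|r|$, formula (1) is locally linear in $(m,r)$. For $|m|<r$ it is linear unless $|m'|<r'$. In that case the left endpoint breaks exactly on $mr'=rm'$ and the right endpoint exactly on $mr'=-rm'$. If $m\ne0$, only one of these equations can hold. The case $|m|<-r$ follows by dualization. □

Matrix products are defined by $(A\times B)_{ij}=\sum_kA_{ik}\times B_{kj}$. All other operations, including $e$ and $o$, act entrywise.

An *expression* is built from variables by $+$, $\times$, real multiples and dualization. In the *directed case* the variables range over all directed interval matrices of a common order. In the *proper case* they range over proper matrices, and dualization is not allowed. A matrix law is *valid* if it holds for every order. The *components* $m_A,r_A$ of an expression $A$ are its midpoint and radius, regarded as functions of the variables. We call $A$ *mixed* if neither component is identically zero.

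## 3 Independence of matrix words

A *network* is an assignment of strictly upper triangular matrices of some order $n\ge2$ to the variables. We view it as an acyclic graph on $1,\dots,n$ whose arc $(i,j)$ carries the $(i,j)$ entries. Missing arcs carry zeros. The $(1,n)$ entry of a matrix is its *corner*. By induction, every expression $A$ has the following properties.

(N1) $A_{ij}$ depends only on the arcs lying on paths from $i$ to $j$. It vanishes if there are no such arcs.

(N2) Suppose that all paths from $i$ to $j$ pass through $v\ne j$. Multiplying the arcs leaving $v$ by $\lambda\in\mathbb R$ multiplies $A_{ij}$ by $\lambda$.

(N3) If two networks are joined in parallel at their first and last vertices, the corners add. Parallel arcs are added in this construction.

For (N2), note that each summand $A_{ik}\times B_{kj}$ with $k$ on a path from $i$ to $j$ has exactly one factor scaled. It is the first if $v<k$ and the second otherwise.

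Take finitely many expressions, including the variables. Let $E^c$ and $E^s$ be the spans of their midpoints and of their radii, and put $E=E^c\oplus E^s$. We call $E$ *separated* if no nonzero element of $E^c$ or $E^s$ has corner zero on all networks.

In a network, taking $(i,j)$ entries defines a point $w_{ij}$ of the dual space $E^*$. We regard elements of $E$ as linear forms on $E^*$ and write $A(w)=\langle m_A(w),r_A(w)\rangle$. Let $K$ be the set of the points $w_{1n}$ of all networks. It contains every $w_{ij}$, and by (N2) and (N3) it is a convex cone. By (N2) with $\lambda=-1$, it is invariant under changing the sign of all midpoints.

If $E$ is separated, then $K$ spans $E^*$. Hence it has an interior point $w_0$ at which all midpoints vanish. In the proper case every nonzero radius is positive at $w_0$. In the directed case dualization changes the sign of all radii, so $K=-K=E^*$.

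We use three kinds of *letters*:

- a *variable letter* is $m_X$ or $r_X$ for a variable $X$;
- a *simple letter* is a positively homogeneous function $\varphi$ on $K$, with matrix value $(\varphi(w_{ij}))$;
- a *double letter* is a function $\kappa$ on $K\times K$, positively homogeneous in each argument, with matrix value $(\sum_k\kappa(w_{ik},w_{kj}))$.

The value of a nonempty word is the ordinary product of the values of its letters. A function has *finite rank* if it is a finite sum of products $u(w)v(w')$.

**Proposition 3.1** *Let $K_0\subseteq K$ be a finitely generated cone. Take simple letters that are linearly independent modulo linear functions on $K_0$, and double letters that are linearly independent modulo functions of finite rank on $K_0\times K_0$. Then distinct words in these letters and the variable letters have linearly independent corners, as functions of the network.*

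**Proof.** Let a double letter occupy two positions and any other letter one. The corner of a word with $d$ positions is
$$\sum_{1=k_0<\dots<k_d=n}\Phi(w_{k_0k_1},\dots,w_{k_{d-1}k_d}),\tag{6}$$
where $\Phi$ is the product of its letters.

Suppose that a nontrivial linear combination of corners vanishes. Let $d$ be the least number of positions of a word occurring in it. Among the occurring words with $d$ positions, choose one whose set $J$ of positions occupied by non-variable letters is maximal under inclusion.

Let $g_1,\dots,g_t$ generate $K_0$, and let the network $G_l$ realize $g_l$. For $\xi\in\mathbb R_+^t$, multiply the arcs leaving the first vertex of $G_l$ by $\xi_l$ and join the results in parallel. The network $G(\xi)$ so obtained realizes $w(\xi)=\sum_l\xi_lg_l$. Now connect $d$ blocks in series. Block $j$ is $G(\xi^j)$ if $j\in J$, and is a single arc with arbitrary entries otherwise. Define
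$$(\Delta_jF)(\xi^j)=F(\xi^j)-\sum_l\xi^j_lF(\epsilon_l),$$
where $\epsilon_l$ are the unit vectors. These operators commute, and $\Delta_j$ annihilates functions linear in $\xi^j$. Apply all $\Delta_j$, $j\in J$, to the assumed relation.

Suppose that a chain in (6) contains an inner vertex of block $j$, and that the first such vertex lies in $G_l$. By (N1) and (N2), the argument of $\Phi$ ending at that vertex is $\xi_l^j$ times a point independent of $\xi^j$. The other arguments do not depend on $\xi^j$. The contribution of this chain is therefore annihilated.

Only chains of junction vertices survive. Such chains have at most $d$ steps, so only the words with $d$ positions remain, each evaluated on the chain of all junctions. A word with a variable letter at some $j\in J$ is also annihilated. By maximality of $J$, we are left with a nontrivial relation among products of transformed letters, all having non-variable positions exactly $J$.

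The transformed simple letters are linearly independent. Indeed, if $\varphi(w(\xi))$ is linear in $\xi$, then $\varphi$ is additive and positively homogeneous on $K_0$, hence linear there. The transformed double letters remain independent modulo finite rank, since $\Delta_j\Delta_{j+1}$ changes them by functions of finite rank. The variable letters are independent on a single arc.

Group the remaining words by their first letter. If double letters occur first, fix all blocks except the first two. The words beginning with a simple letter then contribute a function of finite rank, so the cofactor of each initial double letter vanishes. The cofactors of the other initial letters then vanish by linear independence. Repeating this argument on the cofactors shows that all coefficients are zero, a contradiction. □

We now describe the letters to be used. Two nonzero expressions $A,A'$ are *equivalent* if $(m_{A'},r_{A'})=(\lambda m_A,\pm\lambda r_A)$ for some $\lambda\neq0$. Two pairs of mixed expressions are *similar with ratio* $\alpha$ if
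$$(m_{A'},r_{A'},m_{B'},r_{B'})=(a\,m_A,\ b\,r_A,\ a'm_B,\ b'r_B),\qquad bb'>0,\quad|a/b|=|a'/b'|=\alpha,$$
for nonzero reals $a,b,a',b'$. The pairs are *equivalent* if $\alpha=1$. Thus equivalent pairs differ by nonzero real multiples of their members and possibly a simultaneous dualization.

In the proper case, call $A$ *null* if it vanishes on all real matrices. If $A$ is not null, it defines a nonzero noncommutative polynomial. It then has a nonzero corner on a real network, namely the path spelling one of its monomials.

A family of pairs is *reduced* if no two are equivalent and, in the proper case, no pair with a null member is similar to another pair.

**Proposition 3.2** *Let $E$ be separated. The following finite families, with components in $E$, satisfy the hypotheses of Proposition 3.1 for a suitable $K_0$.*

*i) Simple letters: in the directed case, $e_A=e(A(w))$ for inequivalent nonzero $A$, together with $o_C=o(C(w))$ for inequivalent mixed $C$; in the proper case, $|m_A(w)|$ for nonproportional nonzero $m_A$.*

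*ii) Double letters: the midpoints of $A(w)\times B(w')$ for a reduced family of pairs, or the radii of these products.*

**Proof.** In the directed case take $K_0=E^*$. In the proper case take any finitely generated subcone of $K$ whose interior contains $w_0$ and the finitely many interior points chosen below.

i) In the proper case the letters break near $w_0$ along distinct hyperplanes.

In the directed case, suppose that $\sum\gamma_Ae_A+\sum\delta_Co_C$ is linear. Changing the sign of all radii preserves the first sum and negates the second, so both sums are linear. For mixed $A$, both $e_A$ and $o_A$ break along $m_A+r_A=0$. The letters of an inequivalent $B$ break only along $m_B=0$ or $m_B\pm r_B=0$, and these are different hyperplanes. Hence the coefficients of all mixed expressions vanish. The remaining letters are absolute values of nonproportional linear forms, so their coefficients vanish too.

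ii) Consider a combination $\kappa$ with nonzero coefficients over a nonempty subfamily. Choose $(A,B)$ in this subfamily so that every other member similar to it has ratio $\alpha>1$. There are interior points $w,w'$ of $K$ and a number $\tau\in(0,1)$ such that
$$m_A(w)=\tau r_A(w)>0,\qquad m_B(w')=\tau r_B(w')>0,\qquad\alpha\tau>1\ \text{ for all these }\alpha.\tag{7}$$
This is clear when $K=E^*$. In the proper case with $A$ or $B$ null there are no such $\alpha$, and we take points near $w_0$. If neither is null, any $\tau$ is attained by adding to $w_0$ suitable multiples of points of real networks. We make one such choice for each subfamily.

Suppose that $\kappa$ has finite rank. Its sections $\kappa(\cdot,w')$ are then spanned by finitely many piecewise linear functions. All their breaks therefore lie in a fixed finite union of hyperplanes.

The point (7) is a smooth point of the irreducible quadric
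$$q(w,w')=m_A(w)r_B(w')-r_A(w)m_B(w')=0.$$
Move it slightly along the quadric so that it avoids these hyperplanes. For all pairs $(A',B')$, let it also avoid the hyperplanes $m_{A'}(w)=\pm r_{A'}(w)$ and the zeros of those forms
$$m_{A'}(w)r_{B'}(w')\pm r_{A'}(w)m_{B'}(w')$$
that are not proportional to $q$.

If the section belonging to $(A',B')$ breaks at $w$, then by (5) one of its two forms is proportional to $q$. Comparing the parts in $E^c\otimes E^s$ and $E^s\otimes E^c$ shows that the components are proportional, with $|ab'|=|a'b|$. The two inequalities in (5) give $bb'>0$ and $\alpha\tau<1$. By (7), the pair is $(A,B)$ itself, and its section does break by Proposition 2.1. Thus $\kappa(\cdot,w')$ breaks at $w$, a contradiction. □

## 4 A complete system of rules

In this section we treat the directed case. Put $\lambda\cdot A=\lambda A$ for $\lambda\ge0$ and $\lambda\cdot A=\lambda\overline A$ for $\lambda<0$. As in [3], $A$ is the sum of its real and symmetric parts
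$$A^c=\tfrac12(A+\overline A),\qquad A^s=\tfrac12(A-A).$$
We introduce two averaged products,
$$A\triangleright B=\tfrac12(A\times B+\overline A\times B),\qquad A\triangleleft B=\tfrac12(A\times B+A\times\overline B),$$
and consider the following rules.

**(R1)** The operations $+$ and $\cdot$ satisfy the axioms of a real vector space, and dualization is a linear involution.

**(R2)** $(\lambda A)\times B=A\times(\lambda B)=\lambda(A\times B)$ and $\overline{A\times B}=\overline A\times\overline B$.

**(R3)** For real $P$: $\ P\times(A+B)=P\times A+P\times B$ and $(A+B)\times P=A\times P+B\times P$.

**(R4)** For symmetric $S,T$: $\ A\triangleright(S+T)=A\triangleright S+A\triangleright T$ and $(S+T)\triangleleft A=S\triangleleft A+T\triangleleft A$.

**(R5)** *(Conditionally associative law)* $\ (A\triangleright B)\triangleleft C=A\triangleright(B\triangleleft C)$ if $B$ is symmetric, or $A$ and $C$ are both symmetric, or all three are real.

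Substituting $X^c$ for a real matrix and $X^s$ for a symmetric one turns each rule into an identity in at most three variables.

**Proposition 4.1** *(Completeness) An identity between expressions holds for directed interval matrices of every order if and only if it follows from (R1)–(R5) by substitution and replacement of equals.*

**Proof.** Rule (R1) is clear, and (R2), (R3) follow from (2). If $A$ or $B$ is symmetric, (3) gives
$$A\triangleright B=\langle0,e(A)o(B)\rangle,\qquad A\triangleleft B=\langle0,o(A)e(B)\rangle,\tag{8}$$
and $o(S)=r_S$ for symmetric $S$. This proves (R4). In the first two cases of (R5) both sides equal $\langle0,e(A)o(B)e(C)\rangle$. The third case is associativity for real matrices.

For the converse, let $\mathcal F$ be the algebra of expressions in the given variables modulo the rules. We show that an element of $\mathcal F$ with corner zero on all networks is zero. Within $\mathcal F$, "mixed" means that both parts are nonzero, and equivalence is defined by real multiples and dualization.

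*Consequences of the rules.* By (R2), a product of real elements is real and a product with a symmetric factor is symmetric. By (R3) and (R5), the real elements form an associative algebra.

If a factor is symmetric, then $\overline A\times B$ is the dual of the symmetric element $A\times\overline B$. Their sum is therefore zero, and
$$A\times B=A\triangleright B+A\triangleleft B.\tag{9}$$
On symmetric elements, the operators $S\mapsto A\triangleright S$ and $S\mapsto S\triangleleft B$ are linear by (R2) and (R4). By (R5), every left operator commutes with every right operator.

*Monomials.* A *real monomial* is a product of elements $X^c$ and $(A\times B)^c$, where $X$ is a variable and $A,B$ are mixed. A *symmetric monomial* has the form
$$A_1\triangleright\cdots\triangleright A_p\triangleright Z\triangleleft B_1\triangleleft\cdots\triangleleft B_q,\qquad p,q\ge0,\quad A_i,B_j\neq0,$$
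evaluated outwards from the core $Z$. The core is one of the following:

- $X^s$ for a variable $X$;
- $(A\times B)^s$ with $A,B$ mixed;
- a mixed element $C$, provided that one of its neighbours $A_p,B_1$ exists and is symmetric.

In the last case the operation with a symmetric neighbour is performed first. By (R5), the result does not depend on the remaining choices of order. We call $A_i,B_j,A,B,C$ the *arguments* of the monomial.

By (R1) and (R2), replacing $A_i$, $B_j$, $C$ or a pair $(A,B)$ by an equivalent one changes a monomial only by a scalar factor in the vector space $\mathcal F$. Fix a representative of each equivalence class, and call a monomial *normal* if it uses only representatives.

*Monomials span $\mathcal F$.* Let $\mathcal F_0$ be spanned by the elements $X^c,X^s$. Let $\mathcal F_{h+1}$ be spanned by the monomials with arguments in $\mathcal F_h$. These spaces increase and are closed under dualization. For $A,B\in\mathcal F_h$ we have $A\times B\in\mathcal F_{h+1}$:

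- If both are mixed, $A\times B=(A\times B)^c+(A\times B)^s$.
- If $A$ is real, $A\times B=A\times B^c+A\triangleright B^s$, and we expand by linearity.
- If $A$ is symmetric and $B$ is not real, use (9). The term $A\triangleleft B$ expands by linearity in $A$. The term $A\triangleright B$ expands by linearity if $B$ is symmetric, and is a monomial if $B$ is mixed.

The remaining cases are mirror images. Hence $\mathcal F=\bigcup_h\mathcal F_h$.

*Independence.* Evaluation at corners is injective on $\mathcal F_0$, as a single arc shows. Assume that it is injective on $\mathcal F_h$. Write an element of $\mathcal F_{h+1}$ as a combination of distinct normal monomials. The components of their arguments and of the variables span a separated space $E$. For these arguments, mixedness and equivalence in $\mathcal F$ agree with the notions of Section 3.

The midpoint of a real monomial is a word in the letters $m_X$ and $m_{A\times B}$. By (8), the radius of a symmetric monomial is the word
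$$e_{A_1}\cdots e_{A_p}\,z\,e_{B_1}\cdots e_{B_q},\qquad z=r_X,\ \ r_{A\times B}\ \text{ or }\ o_C.$$
Distinct normal monomials give distinct words. Apply Propositions 3.1 and 3.2 separately to the midpoint and to the radius. If all corners vanish, all coefficients vanish. □

## 5 Inclusions, the unit matrix and the diagonal part

For a proper matrix let $|A|=|m_A|+r_A$ be its entrywise magnitude. We use the inclusion property of interval evaluation and the elementary inequalities
$$|A+B|\le|A|+|B|,\qquad|A\times B|\le|A||B|,\qquad|A|\le|A-B|+|B|.$$

A *magnitude inequality* is an entrywise inequality $F\le G$ whose sides are sums of products $|T_1|\cdots|T_l|$, $l\ge1$, where the $T_i$ are expressions in $+,-,\times$. Let $F[S]$ be the expression obtained by replacing each such product with $(\cdots(S\times T_1)\cdots)\times T_l$. By (3),
$$F[\langle0,W\rangle]=\langle0,WF\rangle\tag{10}$$
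if $W\ge0$ and the $T_i$ are proper, or if $W$ is arbitrary and the $T_i$ are real.

With new variables $Z,B$ we attach three laws to $F\le G$.

(a) For proper matrices: $F[Z-Z]\subseteq G[Z-Z]$.

(b) For proper matrices: $S\times(T+C)=S\times T+S\times C$, where
$$\Lambda=\mathbf D(Z),\quad S=\Lambda-\Lambda,\quad C=\Lambda\times B,\quad T=\Lambda\times(B+G[S])-\Lambda\times(B+F[S]).$$

(c) For directed matrices: $S\times(F[S]-_hG[S])=0$, where $S=\Lambda^s$ and each variable of $F,G$ is replaced by its real part. Here $\Lambda$ is either $\mathbf D(Z)$ or
$$\big((Z+I)\times(Z+I)+Z\times Z\big)-_h\big((Z+I)\times Z+Z\times(Z+I)\big).\tag{11}$$

**Proposition 5.1** *Fix the order. If $F\le G$ holds for all proper matrices, then (a), (b) and (c) hold. If it fails for some real matrices, then all of them fail.*

**Proof.** For (a) use (10), taking $Z=[-1,1]I$ for the second assertion.

In (b) the matrices $S,\Lambda$ are diagonal, so we argue entrywise. By (3), the law holds at $(i,j)$ exactly when $S_{ii}=0$ or the midpoints of $T_{ij}$ and $C_{ij}$ do not have opposite signs. The quantity $\mu$ in (4) is nondecreasing in $r'$. Hence, if $F\le G$, the midpoint of $T_{ij}$ is zero or has the sign of the midpoint of $C_{ij}$.

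If $F_{ij}>G_{ij}$, take $\Lambda=[0,2]I$ and a real $B$ with $B_{ij}>2F_{ij}$. The two midpoints are then $2(G_{ij}-F_{ij})<0$ and $B_{ij}>0$.

In the $(i,j)$ entry of (11), the four summands with middle index $k$ cancel unless $i=k=j$. Thus in (c) we always have $S=\langle0,W\rangle$ with $W$ diagonal. Put $H=G-F$. By (3) and (10), the $(i,j)$ entry of the left side is
$$\big\langle0,\ \tfrac12W_{ii}|W_{ii}|\,(|H_{ij}|-H_{ij})\big\rangle .$$
It vanishes if $H\geq0$. For $Z=[-1,1]I$, expression (11) equals $[3,1]I$, so all $W_{ii}$ are nonzero for either choice of $\Lambda$. This gives the second assertion. □

Let $\Sigma$ be a finite alphabet and $a_0\in\Sigma$. Let $\sim$ be the congruence on words generated by relations $u_k\sim v_k$, $k=1,\dots,p$, between nonempty words of length at most $d$. Take variables $U$, $V$ and $X_a$ for $a\in\Sigma$. Write $u(X)$ for the product spelled by $u$, bracketed from the left. Put
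$$X_\Sigma=\sum_aX_a,\qquad N=\sum_a|X_a|,\qquad\Gamma=\sum_{i=0}^{d-1}N^i,\qquad Q=\sum_k|u_k(X)-v_k(X)|,$$
$$L=2|U|N+|U-2U\times X_\Sigma|-|U|,\qquad R=2N|V|+|V-2X_\Sigma\times V|-|V|,$$
and consider
$$|U||X_{a_0}||V|\ \le\ 4|U|Q|V|+(8p+1)\big(L\Gamma|V|+|U|\Gamma R\big).\tag{12}$$
After expanding and moving the negative terms to the left, this is a magnitude inequality. The general device of turning consequences of defining relations into one unconditional inequality is used for operator positivity by Mehta, Slofstra and Zhao [6].

**Proposition 5.2** *If the congruence class of $a_0$ is infinite, then (12) holds for proper matrices of every order. If it is finite, then (12) fails for some nonnegative real matrices.*

**Proof.** Suppose first that the class is finite. Index rows and columns by the classes $[x]$ of prefixes of its words, including the empty prefix. Let $X_a$ have entry $1$ at $([x],[xa])$ whenever both classes are indices, and $0$ elsewhere. Then $u(X)$ has entry $1$ precisely at the pairs of indices $([x],[xu])$, so $Q=0$.

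If $xu\sim x$ with $u$ nonempty and $xy\sim a_0$, then $xu^iy\sim a_0$ for all $i$. This is impossible, so $N$ is nilpotent. Take $U=V=(I-2N)^{-1}\ge I$. Then $L=R=0$ and $X_{a_0}\ne0$, so (12) fails.

Now suppose that the class is infinite, and fix proper matrices and an entry of (12). Let $\alpha,\ell$ be the corresponding rows of $|U|,L$, and $\beta,\rho$ the corresponding columns of $|V|,R$. The inequalities for magnitudes give $L,R\ge0$, and hence
$$\ell\ge(2\alpha N-\alpha)_+,\qquad\rho\ge(2N\beta-\beta)_+ .$$

*Truncation.* Let $\Theta,\Theta'$ be the largest diagonal matrices between $0$ and $I$ such that $2\alpha N\Theta\le\alpha$ and $2\Theta'N\beta\le\beta$. Then
$$\alpha N(I-\Theta)\le\ell,\qquad(I-\Theta')N\beta\le\rho.$$
Choose real $Y_a\in X_a$ with $|Y_a|=|X_a|$. Put $\widetilde Y_a=\Theta'Y_a\Theta$ and $M=\sum_a|\widetilde Y_a|=\Theta'N\Theta$. We obtain
$$2\alpha M\le\alpha,\qquad2M\beta\le\beta.\tag{13}$$

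Let $u$ have length $l\le d$. Replace its factors $Y_a$ by $Y_a\Theta$ from left to right, and then by $\widetilde Y_a$ from right to left. Telescoping gives
$$|u(Y)-u(\widetilde Y)|\le\sum_{i+j=l-1}\big((N\Theta)^iN(I-\Theta)N^j+N^i(I-\Theta')NM^j\big).$$
Consequently
$$\alpha|u(Y)-u(\widetilde Y)|\beta\le\varepsilon:=\ell\Gamma\beta+\alpha\Gamma\rho.\tag{14}$$
For $\widetilde Q=\sum_k|u_k(\widetilde Y)-v_k(\widetilde Y)|$, the inclusion property now gives $\alpha\widetilde Q\beta\le\alpha Q\beta+2p\varepsilon$.

*Summation of errors.* There are words $\omega\sim a_0$ of arbitrarily large length $t$. Join $a_0$ to $\omega$ by a chain of distinct words in which each step exchanges some $xu_ky$ and $xv_ky$. No triple $(x,k,y)$ is used twice. Summing over all triples and using (13), we find
$$\alpha|\widetilde Y_{a_0}|\beta\le\alpha M^t\beta+\sum_{i,j\ge0}\alpha M^i\widetilde QM^j\beta\le2^{-t}\alpha\beta+4\alpha\widetilde Q\beta .$$
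Let $t\to\infty$ and apply (14) to $u=a_0$. The result is $\alpha|X_{a_0}|\beta\le4\alpha Q\beta+(8p+1)\varepsilon$, which is the chosen entry of (12). □

**Proposition 5.3** *(Undecidability) For expressions with rational coefficients, each of the following sets of laws, valid for every order, is $\Pi^0_1$-complete:*

*i) inclusions in $+,-,\times$ for proper matrices;*

*ii) identities in $+,-,\times,\mathbf D$ for proper matrices;*

*iii) identities for directed matrices between expressions that may contain $I$;*

*iv) identities for directed matrices between expressions that may contain $\mathbf D$.*

*In particular, none of these sets is recursively enumerable.*

**Proof.** By continuity an invalid law has a rational counterexample, so the invalid laws are recursively enumerable.

Take a deterministic Turing machine started on a blank tape. After adding a step counter, we may assume that it never repeats a configuration. Post's encoding [10] writes configurations as words with one state symbol between two end markers. The moves become finitely many rewriting rules, none of which decreases length. Add a rule taking a new letter $a_0$ to the initial configuration, and let $\sim$ be the resulting congruence.

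Every word congruent to $a_0$ is $a_0$ or a configuration word, and admits at most one forward step. Hence any two such words have a common descendant. If the machine halts, they all rewrite to the final word, so their lengths are bounded and the class is finite. Otherwise the class is infinite. By Propositions 5.1 and 5.2, the laws attached to (12) are valid exactly when the machine does not halt. □

**Corollary 5.1** *For each of these four sets, no sound calculus with mechanically checkable proofs is complete, even if it uses conditional rules and case distinctions. No computable function of the length of an invalid law bounds the least order of a counterexample.*

The second assertion follows because validity at any fixed order is decidable [15].

## 6 Identities for single intervals

For order one we have $\mathbf D(Z)=Z$, so law (b) is an identity in $+,-,\times$. Given expressions $p_i,q_i$ without dualization, $i=1,\dots,\nu$, and a new variable $t$, consider
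$$\sum_i|p_i|\le(\nu-1)|t|+\sum_i\big(|q_i|+|p_i-q_i-t|+|p_i-p_i|\big).\tag{15}$$
Let $\mathcal E$ be the identity (b) attached to (15). Let $\mathcal E'$ be obtained from $\mathcal E$ by replacing every variable except $Z$ with its real part. These identities have two properties.

(P1) *If at each real point $\xi$ some $i$ satisfies $|p_i(\xi)|\le|q_i(\xi)|$, then $\mathcal E$ holds for proper intervals and $\mathcal E'$ for directed intervals.*

Indeed, choose $\xi$ inside the given proper intervals. For the corresponding $i$,
$$|p_i|\le|p_i(\xi)|+|p_i-p_i|\le|q_i|+|p_i-p_i|.$$
For the other indices, $|p_j|\le|p_j-q_j-t|+|q_j|+|t|$. This proves (15), and hence $\mathcal E$. It also proves $\mathcal E'$ for proper $Z$, and dualization gives the case of improper $Z$.

(P2) *If $p_i(\xi)>q_i(\xi)\ge0$ for all $i$ at some point $\xi$, then $\mathcal E$ and $\mathcal E'$ fail.*

Indeed, for $t=\min_i(p_i(\xi)-q_i(\xi))$ the left side of (15) exceeds the right side by $t$. This computation, and that of the counterexample to (b), remain correct for intervals over any totally ordered commutative $\mathbb R$-algebra, with the product defined by (1).

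Isbell [1] proved that the lattice-ring identities of ordered fields have no basis in finitely many variables. The next proof uses his method of ordered nilpotent rings.

**Proposition 6.1** *For every $k$ there is an identity in $+,-,\times$, valid for proper intervals, that does not follow from all valid identities in at most $k$ variables, even if these may contain interval constants. The same holds for directed intervals, with dualization and real multiples admitted.*

**Proof.** We may assume $k\ge2$. Take an odd $\nu>(k+1)(2k+1)$. On the vertex set $\mathbb Z_\nu$, let the variable $x_i$ label the arc $i\to i+1$ and let $y_i$ label the arc $i\to i+2$. Put
$$p_i=x_{i-1}y_{i-2},\qquad q_i=x_iy_i.$$
Since $\prod p_i=\prod q_i$, the identities $\mathcal E,\mathcal E'$ are valid by (P1).

Give the variables weights in $(0.9,1.1)$ that form a generic circulation on this graph. Then $p_i$ and $q_i$ have equal weight. We claim that these are the only ties among monomials of degree at most two.

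In any tie, the difference of the exponent vectors is orthogonal to all circulations. It is therefore the vector of differences of an integer function $c$ along the arcs. Its $\ell_1$-norm is at most $4$ and equals the sum of the sizes of the cuts $\{c>s\}$, $s\in\mathbb Z$. Each nontrivial cut meets both Hamiltonian cycles, formed by the $x$-arcs and by the $y$-arcs, at least twice. A cut with two $x$-arcs and at least two vertices on each side has four $y$-arcs. Hence exactly one of the cuts is nontrivial, and it separates a single vertex. This proves the claim.

Let $\mathcal A$ be $\mathbb R[x,y]$ modulo all monomials of degree at least three. List its monomials by increasing weight, with $p_i$ immediately before $q_i$. Give each nonzero element the sign of its first nonzero coefficient. Let $\mathcal A_j$ be the same algebra with $p_j$ and $q_j$ interchanged in the list.

The graph is connected, so a small change of the weights makes $p_i$ lighter than $q_i$ for all $i\ne j$. Then $q_j$ is lighter than $p_j$. Take the new weights rationally independent. The sign of the coefficient of the lightest monomial makes $\mathbb R[x,y]$ an ordered domain, and the projection onto $\mathcal A_j$ preserves $\le$. By Tarski's transfer principle [15], every valid interval identity holds over this domain. By (1) it descends to $\mathcal A_j$, since proper intervals lift to proper intervals.

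The endpoints of $k$ intervals over $\mathcal A$ generate a unital subalgebra of dimension at most $(k+1)(2k+1)<\nu$. Some $p_j$ is therefore the first monomial of none of its elements. The orders of $\mathcal A$ and $\mathcal A_j$ then agree on this subalgebra.

It follows that $\mathcal A$ is an ordered algebra, that its proper intervals are closed under $+,-,\times$, and that all valid identities in at most $k$ variables hold over it. But $p_i>q_i>0$ in $\mathcal A$ for all $i$, so $\mathcal E$ and $\mathcal E'$ fail by (P2). □

**Remark.** Proposition 6.1 concerns derivations from identities. It does not exclude calculi with case distinctions on signs, such as those suggested by the conditionally distributive law of [4].

**Proposition 6.2** *Deciding identities with rational coefficients for single intervals is $\forall\mathbb R$-complete, in both the proper and the directed case.*

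**Proof.** Introduce real variables for the endpoints of all subexpressions. By (1), failure of an identity becomes an existential sentence of polynomial size.

Conversely, solvability of a system $P_1>0,\dots,P_\nu>0$ of integer polynomial inequalities is $\exists\mathbb R$-complete [5, Proposition 3.5]. With a new variable $h$ put
$$p_i=(P_ih^2+h^2)^2,\qquad q_i=(P_ih^2-h^2)^2.$$
These can be written without constant terms, and $p_i-q_i=4P_ih^4$ at real points. By (P1) and (P2), $\mathcal E$ and $\mathcal E'$ are valid exactly when the system has no solution. □

## 7 Symbolic algorithm

We return to matrices of every order and to expressions without $I$ and $\mathbf D$. The following procedure compares two expressions. It processes their subexpressions from the inside out and records each component as a noncommutative polynomial in letters.

**Symbolic Algorithm**

1. For a variable use its two variable letters. Treat sums, real multiples and duals by their definitions. A product with a zero factor is zero.

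2. For any other product $A\times B$ in the directed case:
   - if a factor is real, record $m_Am_B$ and $e_Ar_B+r_Ae_B$;
   - otherwise, if a factor is symmetric, record $0$ and $e_Ao_B+o_Ae_B$, reading $o_S$ as $r_S$ for symmetric $S$;
   - otherwise record the double letters $m_{A\times B}$ and $r_{A\times B}$.

3. For a product in the proper case, record
$$m_Am_B+\pi_{A,B}\qquad\text{and}\qquad(|m_A|+r_A)(|m_B|+r_B)-|m_A||m_B|-\mu_{A,B}.$$
Here $\pi_{A,B}$ and $\mu_{A,B}$ are the double letters $\operatorname{sgn}(mm')\mu$ and $\mu$ from (4). Omit them unless both factors are mixed, and omit the absolute value of a zero midpoint.

4. Before introducing a letter, compare it with the earlier letters of the same kind. Use the appropriate multiple of an earlier letter if the arguments are equivalent. In the proper case do so also for absolute values of proportional midpoints, and for similar pairs with a null member.

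5. Accept if the two expressions have the same recorded polynomials.

**Proposition 7.1** *The algorithm accepts exactly the identities valid for every order, in both the directed and the proper case. For rational coefficients it can be carried out in deterministic polynomial time.*

**Proof.** The recorded formulas are correct by (2)–(4). If $A$ is null, every entry of $A$ contains zero by the inclusion property. For a pair with a null member we therefore have $\mu=\min(|m|r',r|m'|)$. Similar pairs then give proportional letters, as step 4 requires.

We claim that at each stage the words available for midpoints have independent corners, and so do the words available for radii. For variable letters this follows from Proposition 3.1. If it holds at some stage, then the components computed so far span a separated space, and their linear relations are exactly those of the recorded polynomials. The tests in steps 2–4 can therefore be made on these polynomials. After step 4 the letters satisfy the conditions of Proposition 3.2, since $\pi$ and $\mu$ differ from the midpoint and radius of a product only by a sign and functions of finite rank. Proposition 3.1 gives the claim at the next stage. Thus step 5 is correct.

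To bound the running time, keep the polynomials as unexpanded formulas. Each step uses each formula of its operands at most once, so the formulas have linearly many nodes. Raz and Shpilka [11] give a deterministic polynomial-time zero test for noncommutative formulas and algebraic branching programs. Applied to homogeneous parts and their quotients by prefixes, it also finds, letter by letter, the leading word of a formula $f$ and its coefficient $\operatorname{lc}f$. Here words are ordered by length and then lexicographically.

Proportionality of nonzero $f$ and $g$ is the zero test for $(\operatorname{lc}g)f-(\operatorname{lc}f)g$. Nullity is the zero test for the expression itself, read as a noncommutative formula. Hence polynomially many tests suffice.

It remains to bound the lengths of the coefficients. Normalize the letters as follows:

- divide $e_A$ and $|m_A|$ by the absolute leading coefficient of the first nonzero component of $A$;
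- divide $o_A$ by $\operatorname{lc}r_A$;
- divide a double letter by $|\operatorname{lc}m_A\operatorname{lc}r_B|$, and multiply it by $\operatorname{sgn}(\operatorname{lc}m_A\operatorname{lc}m_B)$ in a midpoint or by $\operatorname{sgn}\operatorname{lc}r_A$ in a radius.

Letters identified in step 4 then coincide. Every coefficient recorded for $A\times B$ is a signed sum of products of one coefficient of $A$ and one of $B$. Common denominators therefore multiply. The sum of the absolute values of the coefficients is at most a constant times the product of the corresponding sums for $A$ and $B$. All numbers thus have polynomial length. □

Table 1 collects the results on decidability for rational coefficients.

| Laws | Proper case | Directed case |
|---|---|---|
| Matrix identities, every order | polynomial time | polynomial time |
| Matrix inclusions, every order | undecidable | polynomial time |
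| Matrix identities with $\mathbf D$, every order | undecidable | undecidable, also with $I$ in place of $\mathbf D$ |
| Identities for single intervals | $\forall\mathbb R$-complete | $\forall\mathbb R$-complete |

Table 1. Recognition of valid laws. Dualization commutes with expressions and reverses inclusion, so a valid directed inclusion is an identity.
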